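\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\title{A square-root barrier for moving observations\\ on round gas giants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SO}{\mathrm{SO}(n+1)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
We ask how closely a moving sensor that covers a proportion $L\in(0,1)$ of the surface of a gas giant can imitate observation of the whole surface. We consider separable gas giant metrics over the round sphere $\mathbb S^n$, $n\ge2$, with a Dirichlet condition at the inner boundary.

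However a patch of given shape is rotated, and at whatever speed, there is a wave for which it collects at most the proportion $L-cT^{-1/2}$ of the boundary signal in time $T$. The exponent is optimal. Random switching of a Lipschitz patch collects the proportion $L+O(T^{-1/2}\log^{5/2}T)$ for all waves simultaneously, and for a smooth sensitivity profile a suitable path removes the logarithm. In particular, an arbitrarily small moving cap gives exact observability in finite time. The same results hold in the Euclidean ball of $\R^{n+1}$.
\end{abstract}

\section{Introduction}

Fix $n\ge2$ and $\beta>0$. Let $(M,G)$ be the round unit sphere $\mathbb S^n$, with invariant probability measure $\sigma$, and put on $X=(0,1)\times M$ the metric
\[
g=dx^2+x^{-\beta}G .
\]
This is the rotationally symmetric, separable case of the gas giant geometry of~\cite{dHIKM}, and $x=0$ represents the surface of the planet. After the unitary conjugation of~\cite[Section~3]{dHKT}, acoustic waves satisfy
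\begin{equation}\label{eq:wave}
\partial_t^2u-\partial_x^2u+\frac{C_\beta}{x^2}u+x^\beta\triangle_Gu=0,
\qquad C_\beta=\nu^2-\frac14,\quad \nu=\frac12+\frac{\beta n}4,
\end{equation}
where $\triangle_G\ge0$. We take the Friedrichs condition at $x=0$ and the Dirichlet condition at $x=1$. The measured quantity is the trace
\[
h(t,y)=\lim_{x\to0^+}x^{\frac12-\nu}\partial_xu(t,x,y).
\]

De Hoop, Kykk\"anen and Tr\'elat~\cite[Section~4.3]{dHKT} measure $h$ on a moving patch that covers a proportion $L$ of $M$. Their Ces\`aro inequality says that, as time tends to infinity, a well-designed motion recovers the full-boundary observability estimate with the factor $L$. The waiting time depends on the wave, and no rate is given. We determine how far this can be improved on the round sphere.

\subsection{Main results}

Let $\cT$ be the space of traces of finite sums of normal modes of~\eqref{eq:wave}. Fix $L\in(0,1)$. A \emph{profile} is a measurable function $M\to[0,1]$ of mean $L$. A \emph{sensor} is a measurable function $a(t,y)$ such that every $a(t,\cdot)$ is a profile. A moving patch $\omega(t)$ corresponds to $a(t,\cdot)=\one_{\omega(t)}$. The proportion of a signal $h\in\cT\setminus\{0\}$ that the sensor collects is
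\[
\rho_T(a,h)=\frac{\int_0^T\!\int_M a\,|h|^2\,d\sigma\,dt}{\int_0^T\!\int_M|h|^2\,d\sigma\,dt}.
\]
We define the \emph{deficit} and the \emph{discrepancy} of the sensor by
\[
\delta_T^-(a)=\sup_h\big(L-\rho_T(a,h)\big),\qquad
\delta_T(a)=\sup_h\big|L-\rho_T(a,h)\big| .
\]
A mode independent of $y$ has $\rho_T=L$, so $0\le\delta_T^-\le\delta_T$.

The deficit is the loss relative to observing all of $M$ during the same time, and it does not involve a choice of energy. If a conserved energy $\mathcal E$ satisfies $c_{T_0}\mathcal E\le\int_0^{T_0}\!\int_M|h|^2$, then
\begin{equation}\label{eq:cesaro}
\frac1N\int_0^{NT_0}\!\!\int_M a\,|h|^2\ge\big(L-\delta^-_{NT_0}(a)\big)\,c_{T_0}\mathcal E ,
\end{equation}
which has the form of the Ces\`aro inequality of~\cite{dHKT}.

Our main result bounds the deficit from below. It makes no assumption on the speed or the regularity of the motion. By a polynomial we mean a finite sum of spherical harmonics.

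\begin{theorem}\label{thm:lower}
\emph{(i)} Let $\cF$ be a set of profiles which is compact in $L^2(M)$ and contains no polynomial. There is $c=c(n,\beta,\cF)>0$ such that every sensor with $a(t,\cdot)\in\cF$ for all $t$ satisfies
\[
\boxed{\ \delta_T^-(a)\ge c\,T^{-1/2}\qquad\text{for all }T\ge1.\ }
\]
\emph{(ii)} There is $c=c(n,\beta,L)>0$ such that every sensor with values in $\{0,1\}$ satisfies $\delta_T(a)\ge c\,T^{-1/2}$ for all $T\ge1$.
\end{theorem}

Part (i) covers the rotations of any measurable set of measure $L$, and the conjugated rotations used in~\cite{dHKT}. It also covers patches that change shape while keeping a bounded perimeter.

The next two results show that the exponent $1/2$ is the right one. For $R\in\SO$ we write $F^R(y)=F(R^{-1}y)$.

\begin{theorem}\label{thm:random}
Let $\omega\subset M$ have measure $L$ and satisfy
\begin{equation}\label{eq:mink}
\sigma\{y:\ d(y,\partial\omega)\le r\}\le C_\omega r\qquad\text{for all }r>0,
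\end{equation}
as caps and Lipschitz domains do. For $k\ge-1$, let $t_k$ be uniform in $[k,k+1]$ and let $R_k$ be Haar distributed in $\SO$, all independent. Put $a(t,\cdot)=\one_{R_k\omega}$ for $t_k\le t<t_{k+1}$. There is $C=C(n,\beta,\omega)$ such that, almost surely,
\[
\boxed{\ \delta_T(a)\le C\,T^{-1/2}(\log T)^{5/2}\qquad\text{for all large }T.\ }
\]
\end{theorem}

\begin{theorem}\label{thm:smooth}
Let $\chi$ be a $C^\infty$ profile. For every $T\ge1$ there is a smooth path $R:[0,T]\to\SO$, with speed bounded in terms of $n$, such that the sensor $a(t,\cdot)=\chi^{R(t)}$ satisfies $\delta_T(a)\le CT^{-1/2}$, where $C=C(n,\beta,\chi)$. Consequently, if $\chi$ is not a polynomial, then
\[
\boxed{\ \inf_{R(\cdot)}\delta_T^-\big(\chi^{R(\cdot)}\big)\asymp T^{-1/2},\ }
\]
the infimum being over all measurable paths.
\end{theorem}

By Theorem~\ref{thm:random} and~\eqref{eq:cesaro}, the waiting time in the Ces\`aro inequality can be made independent of the wave. To collect the proportion $L-\delta$ of every signal, a rotated Lipschitz patch needs time $\delta^{-2}$, up to logarithms. We do not know whether the logarithm in Theorem~\ref{thm:random} can be removed by another protocol, nor whether Theorem~\ref{thm:lower}(ii) holds for $\delta_T^-$.

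Below, $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Unless stated otherwise, constants depend only on $n$, $\beta$ and the fixed data $L$, $\cF$, $\omega$ or $\chi$.

\subsection{Related results}

The closest works are~\cite{dHKT} and its companion~\cite{dHKT2}, which treats general conservative equations and includes the Euclidean ball. In~\cite[Proposition~3.6]{dHKT2}, fast switching makes the deficit arbitrarily small on any finite-dimensional space of traces. Theorem~\ref{thm:lower} quantifies the obstruction on the whole space. We take the model from~\cite{dHKT}, but we use none of its observability estimates.

For nondegenerate metrics, the geometric control condition of~\cite{BLR} was extended to moving regions in~\cite{LLTT}. Moving balls are studied in~\cite{Letrouit}, and moving boundary regions in~\cite{AAL}. Obstructions for measurable space-time regions were found recently in~\cite{Xiang,NX}. These papers ask whether observability holds. We are not aware of an earlier rate, in either direction, for the comparison of a moving boundary sensor with the full boundary. Wei~\cite{Wei} proves a frequency gap, uniform in the angular degree, for the ball with an inverse-square boundary potential. Lemma~\ref{lem:gap} is the analogous fact for~\eqref{eq:wave}.

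Our methods come from discrepancy theory. A reflected ray meets the surface along an arithmetic progression in time and longitude. The lower bound adapts Roth's Fourier argument for arithmetic progressions~\cite{Roth}; see also~\cite{BC}, and~\cite{Kol} for a square-root bound along lines. Theorem~\ref{thm:smooth} follows Spencer's use of partial colouring to construct flat trigonometric polynomials~\cite{Spencer}, together with the halving argument of~\cite{LSV}. The polynomial majorants in Theorem~\ref{thm:random} are of the kind constructed in~\cite{CGT}. The relation between spherical harmonics of high degree and averages over great circles goes back to~\cite{Weinstein}.

\subsection{Structure of the article}

Section~\ref{sec:radial} establishes two properties of the radial frequencies. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:upper} proves Theorems~\ref{thm:random} and~\ref{thm:smooth}. Section~\ref{sec:cons} treats exact observability, band-limited waves and the Euclidean ball. A vector balancing lemma is proved in the appendix.

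\section{The radial problem}\label{sec:radial}

\paragraph{Setting.}
Let $\cH_m$ be the space of complex spherical harmonics of degree $m$, let $d_m$ be its dimension, and let $\Pi_m$ be the orthogonal projection onto it. The norm of $L^2(M,\sigma)$ and operator norms are denoted by $\|\cdot\|$. On $\cH_m$, the spatial operator in~\eqref{eq:wave} reduces to
\[
P_m=-\partial_x^2+V,\qquad V=C_\beta x^{-2}+k^2x^\beta,\qquad k=k_m=\sqrt{m(m+n-1)} .
\]
The Friedrichs condition selects the regular solution $\phi\sim x^{\nu+1/2}$ of $-\phi''+V\phi=\lambda\phi$. It is given by the usual Volterra series, depends smoothly on $(\lambda,k)$, and has nonzero trace. Put $\Sigma_m=\{\mu\in\R:\mu^2\in\operatorname{spec}P_m\}$. Then $\cT$ consists of all finite sums
\begin{equation}\label{eq:trace}
h(t,y)=\sum_{m\ge0}\sum_{\mu\in\Sigma_m}e^{i\mu t}Y_{m,\mu}(y),\qquad Y_{m,\mu}\in\cH_m .
\end{equation}
In particular, $\cT$ is invariant under rotations. We set $\|h\|_*^2=\sum\|Y_{m,\mu}\|^2$.

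\subsection{A uniform gap}

\begin{lemma}\label{lem:gap}
There is $\gamma>0$ such that, for every $m$, distinct points of $\Sigma_m$ are at least $\gamma$ apart.
\end{lemma}

\begin{proof}
Let $x_0$ minimize $V$ on $(0,1]$. Then $V$ decreases on $I_-=(0,x_0]$ and increases on $I_+=[x_0,1]$. Moreover $\beta k^2x_0^{\beta+2}\le2C_\beta$, with equality if $x_0<1$. Hence, uniformly in $k$,
\begin{equation}\label{eq:V}
V\lesssim x_0^{-2}\ \text{ on }J=[x_0/2,2x_0]\cap(0,1],\qquad |V'|\ge x|V'|\gtrsim V\ \text{ outside }J.
\end{equation}
For $\lambda\ge V(x_0)$, let $\phi_-$ be the regular solution, and let $\phi_+$ be the solution with $\phi_+(1)=0$ and $\phi_+'(1)=1$. We claim that
\begin{equation}\label{eq:mass}
\int_{I_\pm}\phi_\pm^2\lesssim A_\pm:=\phi_\pm(x_0)^2+\lambda^{-1}\phi_\pm'(x_0)^2 .
\end{equation}
Drop the sign and put $E=\phi'^2+(\lambda-V)\phi^2$. Since $E'=-V'\phi^2$, the function $E$ increases towards $x_0$. At the other end of $I$ we have $E(1)=1$ or $E(0^+)=0$, the latter because $\nu>1/2$. Therefore
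\[
0\le E\le\lambda A\ \text{ on }I,\qquad \int_I|V'|\phi^2\le\lambda A .
\]
Where $V\le\lambda/2$, the first bound gives $\phi^2\le2A$. By~\eqref{eq:V}, the second bound controls the integral of $\phi^2$ over $\{V>\lambda/2\}\setminus J$. Finally, if $V>\lambda/2$ somewhere in $J$, then $\lambda\lesssim x_0^{-2}$. Gronwall's inequality then gives $\phi^2\lesssim\phi(x_0)^2+x_0^2\phi'(x_0)^2\lesssim A$ on $J\cap I$. This proves~\eqref{eq:mass}.

Let $\mu<\mu'$ be consecutive positive points of $\Sigma_m$. For $\lambda\ge\mu^2$, let $\vartheta_\pm(\lambda)$ be a continuous argument of $\phi_\pm'(x_0)+i\mu\phi_\pm(x_0)$. The identity $(\phi'\partial_\lambda\phi-\phi\,\partial_\lambda\phi')'=\phi^2$ gives
\[
\partial_\lambda\vartheta_\pm=\mp\frac{\mu\int_{I_\pm}\phi_\pm^2}{\phi_\pm'(x_0)^2+\mu^2\phi_\pm(x_0)^2}.
\]
The denominator is at least $\mu^2A_\pm$, so $0<\partial_\lambda(\vartheta_--\vartheta_+)\lesssim1/\mu$. The eigenvalues are the points where $\vartheta_--\vartheta_+\in\pi\Z$. Hence $\mu'^2-\mu^2\gtrsim\mu$. All eigenvalues are at least $C_\beta>0$, and the lemma follows.
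\end{proof}

The mean value theorem of Montgomery and Vaughan~\cite{MV} for $\gamma$-separated frequencies, applied to each spherical harmonic coefficient, gives for every bounded interval $I$
\begin{equation}\label{eq:MV}
\Big|\int_I\|h(t)\|^2dt-|I|\,\|h\|_*^2\Big|\le\frac{2\pi}\gamma\|h\|_*^2 .
\end{equation}

\subsection{Frequencies associated with a ray}

For $|p|\le1/2$ and $r,s\in\Z$, define
\[
\ell(p)=\int_0^1\frac{2\,dx}{\sqrt{1-p^2x^\beta}},\qquad
\alpha(p)=\int_0^1\frac{2px^\beta\,dx}{\sqrt{1-p^2x^\beta}},\qquad
\tau_{r,s}(p)=\frac{2\pi r+s\alpha(p)}{\ell(p)} .
\]
A ray of angular momentum $p$ returns to the surface after the time $\ell(p)<3$, having advanced by the angle $\alpha(p)$ along a great circle.

\begin{lemma}\label{lem:ray}
For $0<|p|\le1/2$ there is a real sequence $(\mu_m^*)$ such that, for all $r,s\in\Z$,
\[
\operatorname{dist}\big(\mu_m^*+\tau_{r,s}(p),\,\Sigma_{m+s}\big)\to0\qquad\text{as }m\to\infty .
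\]
\end{lemma}

\begin{proof}
Take $\lambda=\mu^2$ and normalize the regular solution by $\phi\sim(\mu x)^{\nu+1/2}$. Put $Q=\mu^2-k^2x^\beta$ and $\Theta(\mu,k)=\int_0^1Q^{1/2}dx$. We first check the Liouville--Green formula
\begin{equation}\label{eq:WKB}
(1-k^2/\mu^2)^{1/4}\phi(1)=A_\nu\cos\big(\Theta(\mu,k)-\theta_\nu\big)+o(1)
\end{equation}
as $\mu\to\infty$, uniformly for $0\le k\le3\mu/4$. Here $A_\nu>0$ and $\theta_\nu=\pi\nu/2+\pi/4$.

In the variable $z=\mu x$, the coefficient of $z^\beta$ in the equation is at most $\mu^{-\beta}$. So $\phi(z/\mu)$ converges in $C^1_{\rm loc}(0,\infty)$ to a positive multiple of $\sqrt zJ_\nu(z)$. This limit equals $A_\nu\cos(z-\theta_\nu)+O(1/z)$, and the expansion can be differentiated.

In the variable $\xi=\int_0^xQ^{1/2}$, the function $v=(Q/\mu^2)^{1/4}\phi$ solves $v_{\xi\xi}+v=Uv$, where
\[
U\,d\xi=\big(C_\beta x^{-2}Q^{-1/2}-Q^{-1/4}(Q^{-1/4})''\big)\,dx=O(\mu^{-1}x^{-2})\,dx .
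\]
The integral of $|U|\,d\xi$ over $x\ge z_0/\mu$ is $O(1/z_0)$. Matching at $x=z_0/\mu$ and applying Gronwall's inequality gives~\eqref{eq:WKB} with an additional error $O(1/z_0)$. Since $z_0$ is arbitrary, \eqref{eq:WKB} follows.

Let $p>0$. As $\partial_\mu\Theta\ge1$, we can choose $\mu_m^*=k_m/p+O(1)$ with $\Theta(\mu_m^*,k_m)-\theta_\nu\in-\pi/2+2\pi\Z$. The function $\Theta$ is homogeneous of degree one, its gradient at $(1,p)$ is $(\ell(p)/2,-\alpha(p)/2)$, and $k_{m+s}-k_m\to s$. Thus, for fixed $\tau$, the left side of~\eqref{eq:WKB} at $(\mu_m^*+\tau,k_{m+s})$ tends to
\[
A_\nu\sin\frac{\tau\ell(p)-s\alpha(p)}2 .
\]
This function changes sign at $\tau_{r,s}(p)$, and the intermediate value theorem gives the claim. For $p<0$, use $\Sigma_m=-\Sigma_m$ and $\tau_{r,s}(p)=-\tau_{-r,s}(-p)$.
\end{proof}

\section{Lower bounds for moving observations}\label{sec:lower}

\paragraph{Setting.}
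Let $dR$ be the Haar probability measure on $\SO$. Since $n\ge2$, the spaces $\cH_m$ are irreducible and pairwise inequivalent. Schur's orthogonality relations give
\begin{equation}\label{eq:schur}
\int|\langle Y^R,Y'\rangle|^2dR=d_m^{-1}\|Y\|^2\|Y'\|^2\qquad(Y,Y'\in\cH_m).
\end{equation}
We identify a function with its multiplication operator. If $F$ is a polynomial of degree at most $D$, then $\Pi_{m'}F\Pi_m=0$ for $|m-m'|>D$.

\subsection{Harmonics concentrated on a great circle}

Let $e_m\in\cH_m$ be the positive multiple of $(y_1+iy_2)^m$ of norm one. With $y_\theta=(\cos\theta,\sin\theta,0,\dots,0)$, put
\[
F_s(R)=\frac1{2\pi}\int_0^{2\pi}F(Ry_\theta)e^{-is\theta}d\theta .
\]

\begin{lemma}\label{lem:beam}
Let $F$ be a polynomial of degree at most $D$, where $D\ge1$. For $m\ge2D$ and every $R$,
\[
\Big\|Fe_m^R-\sum_{|s|\le D}F_s(R)\,e_{m+s}^R\Big\|\lesssim D^2m^{-1/2}\|F\|_\infty .
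\]
\end{lemma}

\begin{proof}
We may take $R=\mathrm{Id}$. Write $y_1+iy_2=\varrho e^{i\theta}$. A beta integral gives
\[
\int_M(1-\varrho^2)|e_m|^2d\sigma=\frac{n-1}{2m+n+1}.
\]
Bernstein's inequality on great circles gives $|F(y)-F(y_\theta)|\lesssim D\|F\|_\infty\sqrt{1-\varrho^2}$. We may therefore replace $F(y)$ by $F(y_\theta)=\sum_{|s|\le D}F_se^{is\theta}$.

Since $e_{m+1}=\varrho e^{i\theta}e_m/\|\varrho e_m\|$, we have $\|e_{m+1}-e^{i\theta}e_m\|\le2\|(1-\varrho)e_m\|\lesssim m^{-1/2}$. Hence $\|e_{m+s}-e^{is\theta}e_m\|\lesssim Dm^{-1/2}$ for $|s|\le D$. Summing over $s$ proves the lemma.
\end{proof}

\subsection{An inequality of Roth type}

\begin{proposition}\label{prop:roth}
There is $q_0=q_0(\beta)\ge1$ with the following property. Let $T\ge1$, and let $f\in L^\infty((0,T)\times M)$ be real and satisfy
\begin{equation}\label{eq:hyp}
\Big|\int_0^T\!\!\int_Mf|h|^2\Big|\le\delta\int_0^T\!\!\int_M|h|^2\qquad\text{for all }h\in\cT .
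\end{equation}
Then
\[
\sum_{q\ge q_0}\int_0^T\|\Pi_qf(t)\|^2dt\lesssim\delta^2T^2 .
\]
\end{proposition}

\begin{proof}
Hypothesis~\eqref{eq:hyp} passes to $\int\kappa(R)f^R\,dR$ for every probability density $\kappa$ on $\SO$. The densities proportional to $(n+1+\operatorname{tr}R)^j$ form a polynomial approximate identity. By approximation in $L^2$, we may thus assume that the $f(t,\cdot)$ are polynomials of bounded degree.

\smallskip
\emph{Step 1: One family of rays.}
Fix $R$ and $0<|p|\le1/2$, and set $\psi_s(\tau)=\int_0^Tf_s(t,R)e^{-i\tau t}dt$. Let $\mu_{r,s}$ be a point of $\Sigma_{m+s}$ nearest to $\mu_m^*+\tau_{r,s}(p)$. For finitely many coefficients $c_{r,s}$, consider the traces
\[
h_1=e^{i\mu_{0,0}t}e_m^R,\qquad h_2=\sum_{r,s}c_{r,s}e^{i\mu_{r,s}t}e_{m+s}^R .
\]
The form in~\eqref{eq:hyp} is Hermitian, so $|\iint fh_1\overline{h_2}|\le\delta\|h_1\|_{L^2}\|h_2\|_{L^2}$, with norms over $(0,T)\times M$.

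Let $m\to\infty$. By Lemmas~\ref{lem:ray} and~\ref{lem:beam}, the integral tends to $\sum\overline{c_{r,s}}\,\psi_s(\tau_{r,s}(p))$. Also $\|h_1\|_{L^2}^2=T$, and
\[
\|h_2\|_{L^2}^2\to\sum_s\int_0^T\Big|\sum_rc_{r,s}e^{2\pi irt/\ell(p)}\Big|^2dt\le\big(T+\ell(p)\big)\sum_{r,s}|c_{r,s}|^2 .
\]
By duality,
\begin{equation}\label{eq:samples}
\sum_{r,s}|\psi_s(\tau_{r,s}(p))|^2\le4\delta^2T^2 .
\end{equation}

\smallskip
\emph{Step 2: Every time frequency resonates with many rays.}
Let $\mathcal N_s(\tau)$ be the number of pairs $(r,p)\in\Z\times[-\frac12,\frac12]$ with $\tau_{r,s}(p)=\tau$, that is, with $\tau\ell(p)-s\alpha(p)=2\pi r$. The function $\ell$ is even and $\alpha-\alpha(0)$ is odd. Comparing $p=0$ with $p=\pm\frac12$, we see that the range of $p\mapsto\tau\ell(p)-s\alpha(p)$ has length at least
\[
|\tau|\,|\ell(\tfrac12)-\ell(0)|+|s|\,|\alpha(\tfrac12)-\alpha(0)| .
\]
Both differences are nonzero. Choose an integer $q_0\ge2\pi/|\alpha(\frac12)-\alpha(0)|$. Then $\mathcal N_s(\tau)\gtrsim|\tau|+|s|$ for all $|s|\ge q_0$ and all $\tau\in\R$.

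On the other hand, $|\tau_{r,s}'|=|s\alpha'-\tau_{r,s}\ell'|/\ell\lesssim|\tau_{r,s}|+|s|$. For $|s|\ge q_0$, the area formula therefore gives
\[
\int_\R|\psi_s|^2d\tau\lesssim\int_\R\frac{|\psi_s(\tau)|^2\mathcal N_s(\tau)}{|\tau|+|s|}\,d\tau
\lesssim\sum_r\int_{-1/2}^{1/2}|\psi_s(\tau_{r,s}(p))|^2dp .
\]
By~\eqref{eq:samples} and Plancherel's theorem,
\begin{equation}\label{eq:circle}
\sum_{|s|\ge q_0}\int_0^T|f_s(t,R)|^2dt\lesssim\delta^2T^2 .
\end{equation}

\smallskip
\emph{Step 3: Averaging over great circles.}
Let $Z_q$ be the Gegenbauer polynomial associated with $\cH_q$, normalized by $Z_q(1)=1$, and write $Z_q(\cos\theta)=\sum_sz_{q,s}e^{is\theta}$. The addition formula gives $\int F(Ry)\overline{F(Ry')}\,dR=\sum_q\|\Pi_qF\|^2Z_q(y\cdot y')$. Hence
\[
\int|F_s(R)|^2dR=\sum_qz_{q,s}\|\Pi_qF\|^2 .
\]
In particular $z_{q,s}\ge0$. We have $\sum_sz_{q,s}=1$, and $z_{q,q}>0$ because $Z_q$ has degree $q$. For fixed $s$, we have $z_{q,s}\to0$ as $q\to\infty$, since $|Z_q|\le1$ and $Z_q\to0$ on $(-1,1)$. It follows that
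\[
\inf_{q\ge q_0}\sum_{|s|\ge q_0}z_{q,s}>0 .
\]
Integrating~\eqref{eq:circle} in $R$ finishes the proof.
\end{proof}

Step 2 explains why speed does not help. Fast switching moves the spectrum of the sensor to large $|\tau|$, but the number of resonant rays grows in proportion to $|\tau|$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $f=a-L$, so that $\int f^R\,dR=0$.

\smallskip
(i) By compactness, there is $q_1$ such that $\sum_{q=q_0}^{q_1}\|\Pi_q\chi\|^2\gtrsim1$ for all $\chi\in\cF$. Let $\delta=\delta_T^-(a)$. Since $\cT$ is invariant under rotations,
\begin{equation}\label{eq:onesided}
\int_0^T\!\!\int_M(f^R+\delta)|h|^2\ge0\qquad\text{for all }R\text{ and all }h\in\cT .
\end{equation}
Averaging turns this one-sided bound into a two-sided bound in each degree. The character $\operatorname{tr}_q$ of $\cH_q$ is real, is bounded by $d_q$, and has mean zero for $q\ge1$. Thus $1\pm\operatorname{tr}_q/d_q$ are probability densities on $\SO$. Moreover $\int\operatorname{tr}_q(R)f^R\,dR=\Pi_qf/d_q$. Integrating~\eqref{eq:onesided} against these two densities gives
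\[
\int_0^T\!\!\int_M\big(\pm d_q^{-2}\Pi_qf+\delta\big)|h|^2\ge0 .
\]
So $\Pi_qf$ satisfies~\eqref{eq:hyp} with $d_q^2\delta$ in place of $\delta$. Proposition~\ref{prop:roth} yields
\[
T\lesssim\sum_{q=q_0}^{q_1}\int_0^T\|\Pi_qf(t)\|^2dt\lesssim\delta^2T^2\sum_{q=q_0}^{q_1}d_q^4 ,
\]
which is the claim.

\smallskip
(ii) Indicator functions of mean $L$ stay at a positive $L^2$ distance from the polynomials of degree less than $q_0$. Otherwise a subsequence of the approximating polynomials would converge to a polynomial of mean $L$ with values in $\{0,1\}$, which is impossible on a connected manifold. Proposition~\ref{prop:roth}, applied to $f$, now gives $T\lesssim\delta_T(a)^2T^2$. \qed

\section{Protocols that attain the exponent}\label{sec:upper}

\paragraph{Setting.}
For a bounded, compactly supported function $f$ on $\R\times M$, put
\[
\hat f(\tau)=\int_\R f(t,\cdot)e^{-i\tau t}dt,\qquad
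\|f\|_\cT=\sup_{h\in\cT,\ \|h\|_*=1}\Big|\int_\R\int_Mf|h|^2\Big| .
\]
If $|f|\le f'$, then $\|f\|_\cT\le\|f'\|_\cT$. By~\eqref{eq:MV}, we have $\|\one_I\|_\cT\lesssim1+|I|$ for time intervals $I$, and
\begin{equation}\label{eq:reduce}
\delta_T(a)\le\frac2T\big\|\one_{(0,T)}(a-L)\big\|_\cT\qquad\text{for }T\ge4\pi/\gamma .
\end{equation}

\subsection{Two operator estimates}

\begin{lemma}\label{lem:test}
Suppose that $\|\Pi_{m'}\hat f(\tau)\Pi_m\|\le W(|\tau|)S_{m,m'}$ for all $m,m',\tau$, where $W\ge0$ is nonincreasing and $S$ is a matrix with nonnegative entries. Then
\[
\|f\|_\cT\lesssim\Big(W(0)+\int_0^\infty W\Big)\|S\|_{\ell^2\to\ell^2}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:trace}, $\iint f|h|^2=\sum\langle\hat f(\mu'-\mu)Y_{m,\mu},Y_{m',\mu'}\rangle$. For fixed $m$ and $m'$, Lemma~\ref{lem:gap} bounds the row and column sums of $W(|\mu'-\mu|)$ by $2W(0)+2\gamma^{-1}\int_0^\infty W$. Apply Schur's test in $(\mu,\mu')$, and then sum over $(m,m')$.
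\end{proof}

The next lemma reduces the infinitely many degrees to polynomially many.

\begin{lemma}\label{lem:transfer}
There is an integer $B=B(n)\ge1$ such that, for every polynomial $F$ of degree at most $D$, where $D\ge1$, and for $0\le s\le D$ and $m\ge m_0\ge2D$,
\[
\|\Pi_{m+s}F\Pi_m\|\le\|\Pi_{m_0+s}F\Pi_{m_0}\|+CD^Bm_0^{-1/2}\|F\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\eta=CD^2m_0^{-1/2}\|F\|_\infty$, with the constant of Lemma~\ref{lem:beam}. In degree $m_0$, that lemma gives $|F_s(R)|\le\|\Pi_{m_0+s}F\Pi_{m_0}\|+\eta$. In degree $m$, it gives $\|E(R)\|\le\eta$, where
\[
E(R)=\Pi_{m+s}\big((F\circ R)e_m\big)-F_s(R)e_{m+s}\in\cH_{m+s}.
\]
Now $E$ is a polynomial of degree at most $D$ in the entries of $R$. Let $p_1,\dots,p_I$ be an orthonormal basis, in $L^2(dR)$, of the scalar polynomials of this kind. Then $I\le(D+1)^{(n+1)^2}$, and $\sum|p_i|^2\equiv I$ by translation invariance. Write $E=\sum p_iE_i$, so that $\sum\|E_i\|^2\le\eta^2$.

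Let $Y\in\cH_m$ and $Y'\in\cH_{m+s}$ be unit vectors. Since $Y=d_m\int\langle Y,e_m^R\rangle e_m^R\,dR$,
\[
\langle FY,Y'\rangle=d_m\int\langle Y,e_m^R\rangle\Big(F_s(R)\langle e_{m+s}^R,Y'\rangle+\sum_ip_i(R)\langle E_i^R,Y'\rangle\Big)dR .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:schur} and $d_m\le d_{m+s}$, the modulus of this expression is at most $\sup_R|F_s(R)|+\sqrt I\,\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

We use the matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp}. Let $A_k$ be independent centred $d\times d'$ matrices with $\|A_k\|\le b$, and let $v$ bound the norms of $\sum\E A_kA_k^*$ and $\sum\E A_k^*A_k$. Then
\begin{equation}\label{eq:tropp}
\mathbb P\Big(\Big\|\sum_kA_k\Big\|\ge u\Big)\le(d+d')\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).
\end{equation}

Let $N=\lfloor T\rfloor\ge4$ and $\varepsilon=N^{-1/2}$. Let $\mathcal G$ be the grid of mesh $N^{-7}$ in $[-N^3,N^3]$. For a function $P$ on $M$, define
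\[
f_P(t,y)=\sum_{k=0}^{N-1}\zeta_k(t)P^{R_k}(y),\qquad
\zeta_k=\one_{[t_k,t_{k+1})}*\frac{\one_{[-\varepsilon,\varepsilon]}}{2\varepsilon}.
\]
Then $\zeta_k\ge0$, $\sum_k\zeta_k\le\one_{[-1,N+2]}$, and
\[
|\hat\zeta_k(\tau)|\lesssim w(\tau):=(1+|\tau|)^{-1}(1+\varepsilon|\tau|)^{-1}.
\]
With $F=\one_\omega-L$ and $\Lambda(t)=(1-|t|/2\varepsilon)_+$, we have
\begin{equation}\label{eq:split}
\big|\one_{(0,T)}(a-L)-f_F\big|\le\one_{[0,1]\cup[N,N+1]}+4f_{\rm sw},\qquad f_{\rm sw}(t)=\sum_{k=0}^N\Lambda(t-t_k).
\end{equation}

\smallskip
\emph{Step 1: The switching times.}
We have $\E f_{\rm sw}\le2\varepsilon\one_{[-1,N+2]}$, so $\|\E f_{\rm sw}\|_\cT\lesssim\sqrt N$. The Fourier transform of $f_{\rm sw}-\E f_{\rm sw}$ is
\[
\hat\Lambda(\tau)\sum_{k=0}^N\big(e^{-i\tau t_k}-\E e^{-i\tau t_k}\big),\qquad|\hat\Lambda(\tau)|\lesssim\varepsilon(1+\varepsilon|\tau|)^{-2}.
\]
By Hoeffding's inequality, with probability at least $1-N^{-3}$ the sum is $O(\sqrt{N\log N})$ on $\mathcal G$. Its derivative is $O(N^2)$, so the same bound holds on $[-N^3,N^3]$. For $|\tau|>N^3$, the whole expression is $O(N^{3/2}\tau^{-2})=O(|\tau|^{-3/2})$.

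Apply Lemma~\ref{lem:test} with $W=\varepsilon(1+\varepsilon|\tau|)^{-2}+(1+|\tau|)^{-3/2}$ and $S=C\sqrt{N\log N}\,\mathrm{Id}$. On the event above we obtain
\begin{equation}\label{eq:sw}
\|f_{\rm sw}\|_\cT\lesssim\sqrt{N\log N}.
\end{equation}

\smallskip
\emph{Step 2: One spatial scale.}
Let $1\le D\le\sqrt N$. Let $P$ be a real polynomial of degree at most $D$ and mean zero, with $\|P\|_\infty\lesssim1$ and $\|P\|^2\lesssim1/D$. We claim that, with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:scale}
\|f_P\|_\cT\lesssim\big(\sqrt{N\log N}+D\log N\big)\log N .
\end{equation}

Condition on the $t_k$, and put $m_0=N^{B+2}$. For $0\le s\le D$, define
\[
b_{m,s}=d_m^{-1/2}\|\Pi_{m+s}P\Pi_m\|_{\rm HS}\quad(m\le m_0),\qquad b_{m,s}=b_{m_0,s}\quad(m>m_0).
\]
The kernel of $\Pi_m$ equals $d_m$ on the diagonal, so $\|P\Pi_m\|_{\rm HS}^2=d_m\|P\|^2$. Hence $\sum_sb_{m,s}^2\lesssim1/D$ for every $m$.

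For $m\le m_0$, the operators $A_k=\hat\zeta_k(\tau)\Pi_{m+s}P^{R_k}\Pi_m$ are independent and centred, and $\|A_k\|\lesssim w(\tau)$. By Schur's lemma, $\E A_k^*A_k$ and $\E A_kA_k^*$ are scalar. Taking traces bounds both by $Cw(\tau)^2b_{m,s}^2$. The dimensions, and the number of triples $(m,s,\tau)$ with $m\le m_0$ and $\tau\in\mathcal G$, are bounded by a fixed power of $N$. So~\eqref{eq:tropp} shows that, with probability at least $1-N^{-3}$, all these triples satisfy
\begin{equation}\label{eq:block}
\|\Pi_{m+s}\hat f_P(\tau)\Pi_m\|\lesssim W(\tau)\big(b_{m,s}\sqrt{N\log N}+\log N\big),
\end{equation}
where now $W(\tau)=w(\tau)+(1+|\tau|)^{-3/2}$.

The bound~\eqref{eq:block} extends to all $|\tau|\le N^3$, because $\|\partial_\tau\hat f_P\|_\infty\lesssim N^2$. It holds for $|\tau|>N^3$, because $\|\hat f_P(\tau)\|_\infty\lesssim Nw(\tau)$ and $Nw(\tau)\le|\tau|^{-3/2}$ there. It extends to $m>m_0$ by Lemma~\ref{lem:transfer}, because $D^Bm_0^{-1/2}N\le1$. The blocks that lower the degree are the adjoints of those in~\eqref{eq:block} at $-\tau$.

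For nonnegative sequences $u$ and $u'$, the Cauchy--Schwarz inequality gives
\[
\sum_{m,s}b_{m,s}u_mu'_{m+s}\lesssim D^{-1/2}\sum_mu_m\Big(\sum_{s=0}^D(u'_{m+s})^2\Big)^{1/2}\lesssim\|u\|_{\ell^2}\|u'\|_{\ell^2}.
\]
Thus Lemma~\ref{lem:test} applies with $\|S\|\lesssim\sqrt{N\log N}+D\log N$. Since $W(0)+\int_0^\infty W\lesssim\log N$, this proves~\eqref{eq:scale}.

\smallskip
\emph{Step 3: Decomposition of the patch.}
For $j\ge0$, let $K_j$ be the Jackson operator. Its kernel has mass one and is proportional to
\[
\Big(\frac{\sin(l\,d(y,y')/2)}{\sin(d(y,y')/2)}\Big)^{2n+2},\qquad l=\Big\lceil\frac{2^j}{n+1}\Big\rceil .
\]
This kernel is a nonnegative polynomial of degree less than $2^j$. We have $K_0=\Pi_0$ and
\begin{equation}\label{eq:moment}
\int_MK_j(y,y')\big(1+2^jd(y,y')\big)^2d\sigma(y')\lesssim1 .
\end{equation}
Put $H_j(y)=(1+2^jd(y,\partial\omega))^{-2}$. Then
\begin{equation}\label{eq:jackson}
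\int_MH_j\,d\sigma\lesssim2^{-j},\qquad|F-K_jF|\lesssim H_j\lesssim K_jH_j .
\end{equation}
The first bound follows from~\eqref{eq:mink}. The second follows from~\eqref{eq:moment}, since $F(y')=F(y)$ when $d(y,y')<d(y,\partial\omega)$. For the third, combine $H_j(y')\ge H_j(y)(1+2^jd(y,y'))^{-2}$ with Jensen's inequality and~\eqref{eq:moment}.

Choose $J$ with $2^J\le\sqrt N<2^{J+1}$, and set
\[
P_j=K_jF-K_{j-1}F\quad(1\le j\le J),\qquad P_*=K_JH_J-\int_MH_J\,d\sigma .
\]
By~\eqref{eq:jackson}, Step 2 applies to $P_j$ with $D=2^j$, and to $P_*$ with $D=2^J$. Since $K_0F=0$, we also have $|F-\sum_jP_j|\lesssim P_*+C2^{-J}$. Therefore, with probability at least $1-(J+1)N^{-3}$,
\[
\|f_F\|_\cT\lesssim\sum_{j=1}^J\|f_{P_j}\|_\cT+\|f_{P_*}\|_\cT+2^{-J}N\lesssim\sqrt N(\log N)^{5/2}.
\]
The exceptional events depend on $T$ only through $N$, and their probabilities are summable. The theorem follows from~\eqref{eq:reduce}, \eqref{eq:split}, \eqref{eq:sw} and the Borel--Cantelli lemma. \qed

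\subsection{Proof of Theorem~\ref{thm:smooth}}

Since $\delta_T\le1$, we may assume $T\ge4\pi/\gamma$. Let $N=\lceil T\rceil$.

\smallskip
\emph{Step 1: A family of paths.}
Fix a bounded measurable logarithm on $\SO$. Fix also a smooth function $\eta$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Given rotations $R_0,\dots,R_N$, put
\[
R(t)=R_k\exp\big(\eta(t-k)\log(R_k^{-1}R_{k+1})\big)\qquad\text{for }k-\tfrac14\le t\le k+\tfrac54,\quad0\le k<N.
\]
These formulas agree on overlaps and define a smooth path of bounded speed.

Choose $0\le\zeta\in C_c^\infty(-\frac14,\frac54)$ with $\sum_{k\in\Z}\zeta(t-k)=1$, and set
\[
f_k=\zeta(t-k)\big(\chi^{R(t)}-L\big),\qquad f=\sum_{k=0}^{N-1}f_k .
\]
The function $f$ agrees with $\one_{(0,T)}(a-L)$ outside two intervals of length at most $2$. By~\eqref{eq:reduce}, it suffices to achieve $\|f\|_\cT\lesssim\sqrt N$.

Each $f_k$ depends only on $(R_k,R_{k+1})$, and its derivatives of every order are uniformly bounded. If the rotations are independent and Haar distributed, then each $R(t)$ is Haar distributed, so $\E f_k=0$.

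\smallskip
\emph{Step 2: Choice of the rotations.}
Let $(Y_j)_{j\ge1}$ be an orthonormal basis of spherical harmonics, ordered by degree. Then $\deg Y_j<j$ and $\|Y_j\|_\infty\lesssim j$. Let $\xi_k$ be the sequence of the real and imaginary parts of
\[
j^4(1+\tau^2)\langle\hat f_k(\tau),Y_j\rangle,\qquad j\ge1,\quad\tau\in\tfrac1{2N}\Z,
\]
listed by increasing $j+|\tau|$. By smoothness these numbers are $O((j+|\tau|)^{-2})$. For $u\ge1$, there are $O(Nu^2)$ of them with $j+|\tau|\le u$. Hence $|\xi_k(i)|\lesssim(1+i/N)^{-1}$.

Each $\xi_k$ involves one rotation of even index and one of odd index. Let $\tilde\xi_k$ be its expectation over the latter. Group the $\tilde\xi_k$ by their even index. Each group has at most two terms and is a centred function of one rotation. Lemma~\ref{lem:balance} lets us fix the even rotations so that $\|\sum_k\tilde\xi_k\|_{\ell^\infty}\lesssim\sqrt N$. Next group the $\xi_k-\tilde\xi_k$ by their odd index, and apply the lemma again. We obtain rotations with $\|\sum_k\xi_k\|_{\ell^\infty}\lesssim\sqrt N$.

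\smallskip
\emph{Step 3: Conclusion.}
The function $(1+\tau^2)\langle\hat f(\tau),Y_j\rangle$ is bounded and has exponential type at most $2N$. By Bernstein's inequality, the supremum of its modulus is at most twice the supremum over $\frac1{2N}\Z$. Thus $|\langle\hat f(\tau),Y_j\rangle|\lesssim\sqrt Nj^{-4}(1+\tau^2)^{-1}$ for all real $\tau$. Only the indices $j>|m-m'|$ contribute to $\Pi_{m'}\hat f(\tau)\Pi_m$, so
\[
\|\Pi_{m'}\hat f(\tau)\Pi_m\|\lesssim\sqrt N\,(1+\tau^2)^{-1}(1+|m-m'|)^{-2}.
\]
Lemma~\ref{lem:test} gives $\|f\|_\cT\lesssim\sqrt N$. The last assertion of the theorem follows from Theorem~\ref{thm:lower}(i), with $\cF$ the orbit of $\chi$. \qed

\section{Consequences and complements}\label{sec:cons}

\subsection{Exact observability in finite time}

The quantity $\|h\|_*$ is a conserved Hilbert norm on the initial data. By~\eqref{eq:MV}, it is equivalent to the norm of the full-boundary observation on any interval longer than $2\pi/\gamma$.

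\begin{corollary}
For every nonempty open set $\omega\subset M$ there are a piecewise constant path $R:[0,\infty)\to\SO$ and a time $T_1$ such that
\[
\int_0^T\!\!\int_{R(t)\omega}|h|^2\,d\sigma\,dt\asymp T\|h\|_*^2
\]
for all $T\ge T_1$ and all $h$ in the completion of $\cT$ for $\|\cdot\|_*$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:random} to a cap contained in $\omega$, and use~\eqref{eq:MV} and density.
\end{proof}

The protocols of Section~\ref{sec:upper} are built without reference to the sets $\Sigma_m$, which enter the estimates only through $\gamma$. The same protocol therefore works for every $\beta$.

\subsection{Tangentially band-limited waves}

The finite-band theorem in~\cite[Section~4.3]{dHKT} is deduced from the following assertion: for a fixed time $T$, any tangential bandwidth and any $\varepsilon>0$, some switching protocol gives $\rho_T\ge L-\varepsilon$ for all waves of that bandwidth. This assertion needs a radial cutoff as well, as in~\cite[Proposition~3.6]{dHKT2}. Without one, it fails.

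\begin{proposition}
Let $\omega$ be a cap of measure $L$, and let $T>0$ satisfy $\lceil T/2\rceil L<1$. There is $C=C(n,L,T)$ with the following property. For every $j\ge0$ and every sensor $a(t,\cdot)=\one_{R(t)\omega}$ with finitely many switches, there is $h\in\cT$ of degree less than $2^j$ in $y$ such that $\rho_T(a,h)\le C2^{-j}$.
\end{proposition}

\begin{proof}
Choose $t_*\in(0,T)$ such that $t_*+2\Z$ avoids $0$, $T$ and the switching times. At most $\lceil T/2\rceil$ of these points lie in $(0,T)$. Let $E$ be the complement of the union of the caps occupied at those times, and put $Y=K_j\one_E$. Then $\|Y\|\ge\sigma(E)\ge1-\lceil T/2\rceil L$. By~\eqref{eq:jackson} for the set $E$, we also have $\int_{M\setminus E}|Y|^2\le C2^{-j}$.

For fixed $m$, formula~\eqref{eq:WKB} shows that $\Sigma_m$ contains points $\theta_\nu+\pi(l+\frac12)+o(1)$ as $l\to\infty$. Let $b$ be a $2$-periodic trigonometric polynomial. It follows that $|b(t)Y(y)|$ is a uniform limit on $[0,T]\times M$ of moduli of traces of degree less than $2^j$. Letting $|b|^2$ concentrate on $t_*+2\Z$ proves the claim.
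\end{proof}

\subsection{The Euclidean ball}

\begin{corollary}
Theorems~\ref{thm:lower}--\ref{thm:smooth} also hold for the normal derivatives of Dirichlet waves in the unit ball of $\R^{n+1}$, $n\ge2$.
\end{corollary}

\begin{proof}
The traces again have the form~\eqref{eq:trace}, where $\Sigma_m$ consists of the positive zeros of $J_k$, $k=m+\frac{n-1}2$, and their negatives. Since $k\ge\frac12$, Sturm comparison gives Lemma~\ref{lem:gap} with $\gamma=\pi$.

For $k/\mu$ in compact subsets of $(0,1)$, Debye's formula~\cite{Olver} states that
\[
(\mu^2-k^2)^{1/4}J_k(\mu)=\sqrt{2/\pi}\,\cos\big(\Theta-\tfrac\pi4\big)+o(1),\qquad\Theta=\sqrt{\mu^2-k^2}-k\arccos\frac k\mu .
\]
Using this in place of~\eqref{eq:WKB} gives Lemma~\ref{lem:ray} with $\ell(p)=2\sqrt{1-p^2}$ and $\alpha(p)=2\arccos p$. For $p<0$, use $\tau_{r,s}(p)=-\tau_{-r-s,s}(-p)$.

As before, $\ell<3$ is even, $\alpha-\alpha(0)$ is odd, and both functions take different values at $0$ and $\frac12$. Sections~\ref{sec:lower} and~\ref{sec:upper} use no other property of the equation.
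\end{proof}

\appendix

\section{A balancing lemma}

The following is a weighted form of Spencer's theorem~\cite{Spencer}.

\begin{lemma}\label{lem:balance}
Let $\xi_1,\dots,\xi_N$ be centred random real sequences with $|\xi_k(i)|\le(1+i/N)^{-1}$ for all $i\ge1$. One can select a value of each $\xi_k$ so that $\|\sum_k\xi_k\|_{\ell^\infty}\le C\sqrt N$, where $C$ is absolute.
\end{lemma}

\begin{proof}
We use the partial colouring theorem of Lovett and Meka~\cite{LM}, in the form obtained by letting its tolerance tend to zero. Let $x^0\in[-1,1]^{K'}$, and let finitely many $v_i\in\R^{K'}$ and $c_i\ge0$ satisfy $\sum e^{-c_i^2/16}\le K'/16$. Then there is $x\in[-1,1]^{K'}$, with at least half of its coordinates equal to $\pm1$, such that $|\langle x-x^0,v_i\rangle|\le c_i|v_i|$ for all $i$.

First take $K\ge N$ deterministic sequences that obey the bound in the lemma. We claim that some signed sum of them has $\ell^\infty$ norm $O(\sqrt K)$. The entries $i>NK$ of any signed sum are at most $1$ in modulus, so we discard them.

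Start with all coefficients equal to zero. When $K'$ coefficients are not yet $\pm1$, apply the theorem to those coefficients, with $v_i$ the vector of their $i$th entries and
\[
c_i=12(1+i/N)\sqrt{\log(2K/K')} .
\]
This is allowed, since
\[
\sum_ie^{-c_i^2/16}\le\Big(\frac{K'}{2K}\Big)^9\sum_{i\ge1}2^{-18i/N}\le\frac{K'}{16}.
\]
Each entry of the sum changes by at most $12\sqrt{K'\log(2K/K')}$. As $K'$ at least halves in every round, the changes add up to $O(\sqrt K)$. This proves the claim.

By the law of large numbers, for large $l$ we can choose $2^l$ values of each $\xi_k$ whose average has norm at most $1/N$; only the entries $i<N^2$ matter here. For each $k$, split these values into pairs. Apply the claim to the $2^{l-1}N$ half-differences, and keep from each pair the member indicated by its sign. The sum of the $N$ averages changes by $O(2^{-l/2}\sqrt N)$. Repeat until one value of each $\xi_k$ remains. The total change is $O(\sqrt N)$.
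\end{proof}

\end{document}
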